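\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
\textbf{\LARGE An exact total variation relaxation of modularity\\[4pt] with no spurious stationary points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Cristofari, Rinaldi and Tudisco proved that the global maximum of the modularity total variation over a box gives the largest modularity of a set of nodes. Local maxima of that function can be far from optimal. We extend their theorem from global maximizers to all stationary points, that is, points with no feasible ascent direction, and from two communities to any number $k$. Precisely, we construct a piecewise linear total variation with two box-constrained variables per node. After a small separable penalty is subtracted, each of its stationary points encodes an optimal partition into at most $k$ communities, on every weighted graph. For every $k$ the construction is optimal among penalized exact pairwise relaxations: one variable per node is not enough, and no differentiable relaxation has this property, whatever the number of variables.

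\bigskip
\noindent\textbf{MSC subject classifications.} 90C26. 90C27. 91D30. 91C20.

\section{Introduction}
A standard way to detect communities in a network is to maximize the modularity of Newman and Girvan \cite{NG}. This problem is NP-hard, already for two communities \cite{Brandes}, and it is often replaced by a continuous one. The continuous problem is called an exact relaxation if it has the same optimal value. Exactness concerns global maximizers only, while continuous optimization works with local conditions. In this work we ask when a relaxation of modularity can be exact at all of its stationary points.

We first fix the notation. Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with symmetric nonnegative weight matrix $A\neq0$. Loops are allowed. Set
$$
d_i=\sum_jA_{ij},\qquad \vol G=\sum_id_i,\qquad M_{ij}=\frac{d_id_j}{\vol G}-A_{ij}.
$$
The rows of $M$ sum to zero. We write $\bar S=V\setminus S$, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

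\begin{definition}[Modularity]
The modularity of a set $S\subseteq V$ is
$$
Q(S)=-\frac1{\vol G}\sum_{i,j\in S}M_{ij}=\frac1{\vol G}\sum_{i\in S,\,j\notin S}M_{ij}.
$$
For $k\ge2$, a labeling $c\in\Z_k^n$ partitions $V$ into at most $k$ classes, and we set
\begin{equation}\label{eq:Qc}
Q(c)=\frac12\sum_{r\in\Z_k}Q(\{i:c_i=r\})=\frac1{\vol G}\sum_{i<j}M_{ij}\,[c_i\ne c_j],\qquad Q_k^*=\max_{c\in\Z_k^n}Q(c).
\end{equation}
\end{definition}

With this normalization $Q_2^*=\max_SQ(S)$, and a set attaining this value is a \emph{leading module}. At the other extreme, $2Q_n^*$ is the usual maximum modularity over all partitions.

The modularity total variation is $TV_Q(x)=\sum_{i<j}M_{ij}|x_i-x_j|$. Building on \cite{TMH}, Cristofari, Rinaldi and Tudisco \cite[Theorem 1]{CRT} proved that, for $a,b>0$,
\begin{equation}\label{eq:CRT}
\max_{x\in[-a,b]^n}TV_Q(x)=(a+b)\vol G\cdot Q_2^*.
\end{equation}
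An affine change of variables reduces any box to the unit box, which we use from now on. We study the following class of relaxations.

\begin{definition}[Pairwise relaxation]\label{def:pairwise}
Let $D=[0,1]^m$. A \emph{kernel} is a continuous symmetric function $\rho:D\times D\to\R$, and a \emph{penalty} is a continuous function $\pi:D\to[0,\infty)$. For $x=(x_1,\dots,x_n)\in D^n$ let
\begin{equation}\label{eq:F}
TV_Q^\rho(x)=\sum_{i<j}M_{ij}\,\rho(x_i,x_j),\qquad F(x)=TV_Q^\rho(x)-\sum_i\pi(x_i).
\end{equation}
The kernel is \emph{$k$-exact} if $\max_{D^n}TV_Q^\rho=\vol G\cdot Q_k^*$ for every graph $G$.
\end{definition}

Thus \eqref{eq:CRT} says that $|y-z|$ is $2$-exact, with $m=1$ variable per node.

\begin{definition}[Stationary point]\label{def:stat}
Suppose that $F$ has one-sided directional derivatives $F'(x;u)$. A point $x\in D^n$ is \emph{stationary} if $F'(x;x'-x)\le0$ for all $x'\in D^n$. A stationary point or local maximizer is \emph{spurious} if $F(x)<\vol G\cdot Q_k^*$.
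\end{definition}

Every local maximizer, strict or not, is stationary. For smooth $F$ this is the first-order condition used in \cite{CRT}. For nonsmooth $F$ it is known as directional stationarity.

Several other continuous formulations of modularity are available. Jost and Zhang \cite{JZ} recovered \eqref{eq:CRT} from a general theory of Lov\'asz extensions, which also gives exact formulations of multiway partition problems. Total variation models for several communities appear in \cite{HLPB,BBTB,LGJ}, and \cite{BBTB} rules out convex relaxations satisfying certain natural conditions. These works do not exclude spurious local optima.

The closest results on local optima that we know concern max-cut and the Ising model, which contain the case $k=2$. Banerjee, Mahapatra and Chaudhury \cite{BMC} add a small separable term to the quadratic relaxation on the box. Its local optima are then exactly the cuts that cannot be improved by moving one node. Burer, Monteiro and Zhang \cite{BMZ} showed that a non-optimal cut is never a local optimum of their rank-two relaxation, which is however not exact. Erementchouk, Shukla and Mazumder \cite{ESM} proved the same for the exact relaxation given by the arc length on a circle, by moving in a straight line from a cut to any better one. We use this idea in one step of our proof. The circle relaxation is limited to two classes, and it still has spurious local maximizers at points which are not cuts (Section \ref{sec:circle}).

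We make two contributions.

\textbf{1.} For every $k\ge2$ we construct a $k$-exact piecewise linear kernel with $m=2$, and an explicit penalty, such that on every graph all stationary points are global maximizers and encode optimal partitions (Theorem \ref{thm:main}). No rounding and no genericity assumption is needed. For $k=2$ the kernel can be chosen so that $TV_Q^\rho$ restricts to $TV_Q$ on a face of the box, so the result contains \eqref{eq:CRT}. For $k=n$ it covers unrestricted modularity maximization with $2n$ variables.

\textbf{2.} We show that, within Definition \ref{def:pairwise}, neither the dimension nor the smoothness can be improved (Theorem \ref{thm:lower}). Every $k$-exact kernel with $m=1$ has a spurious local maximizer on some graph, whatever the penalty. Every continuously differentiable $k$-exact kernel with a continuously differentiable penalty has a spurious stationary point on a graph with four nodes, whatever $m$.

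These are statements about the landscape, and they do not give a polynomial algorithm. Indeed, Theorem \ref{thm:main} implies that finding a stationary point of our function is NP-hard.

Section \ref{sec:main} contains the construction, the main theorem and a comparison with earlier relaxations. The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:concl} collects some final remarks.

\section{Exact relaxation at every stationary point}\label{sec:main}
The identity \eqref{eq:CRT} rests on the coarea formula
\begin{equation}\label{eq:coarea1}
TV_Q(x)=\vol G\int_0^1Q(\{i:x_i>\theta\})\,d\theta,\qquad x\in[0,1]^n.
\end{equation}
Near the indicator vector $\one_S$, every level set is a subset or a superset of $S$. Hence $TV_Q$ cannot detect an improvement that moves some nodes into $S$ and others out of it. We replace the segment $[0,1]$ by a triangulated square in which all nodes can change their labels at once. We call the vertices of the triangulation \emph{sites}, to distinguish them from the nodes of $G$.

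Throughout this section $D=[0,1]^2$. Consider a finite triangulation of $D$ with set of sites $W$, whose edges are oriented so that no triangle is a directed cycle. The sites of each face are then linearly ordered. Let $N^+(w)=\{w\}\cup\{w':w\to w'\}$. A \emph{configuration} is an element of $W^n$. Two configurations $v,v'$ are \emph{adjacent} if $v_i'\in N^+(v_i)$ for all $i$, or if $v_i\in N^+(v_i')$ for all $i$.

\begin{definition}[Chart]\label{def:chart}
A \emph{$k$-chart} is such a triangulation together with labels $\ell:W\to\Z_k$ and heights $h:W\to\{0,\dots,k+1\}$ satisfying the two conditions below. Sites of height zero are called \emph{hubs}. For $v\in W^n$ we write $\ell(v)=(\ell(v_1),\dots,\ell(v_n))$ and $h(v)=\sum_ih(v_i)$.
\begin{itemize}
\item[(C1)] For every hub $w$, all $k$ labels occur in $N^+(w)$.
\item[(C2)] For every $n$, each $v\in W^n$ with $h(v)>0$ is adjacent to some $v'$ such that $h(v')<h(v)$ and the labelings $\ell(v)$, $\ell(v')$ define the same partition.
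\end{itemize}
\end{definition}

Condition (C1) lets a configuration of hubs reach any labeling in one step. We cannot require it at all sites when $k$ is large, because a planar graph has a vertex of degree at most five. Condition (C2) makes up for this by returning the nodes to the hubs at no cost in modularity. To achieve it in the plane, we use the fact that a cyclic shift of all labels preserves the partition.

\begin{lemma}\label{lem:chart}
A $k$-chart exists for every $k\ge2$.
\end{lemma}
\begin{proof}
Let $o$ be the center of $D$. Let $\gamma:\R/4k\Z\to\partial D$ traverse the boundary once at constant speed, with $\gamma(0)$ a corner. The sites are $o$, an outer ring and an inner ring:
$$
p_r=\gamma(r)\quad(r\in\Z_{4k}),\qquad z_j=\tfrac12\big(o+\gamma(j/k)\big)\quad(j\in\Z_{4k^2}).
$$
For $0\le r<4k$, the sites $z_{rk},\dots,z_{(r+1)k}$ lie on the segment joining the midpoints of two sides of the triangle $o\,p_r\,p_{r+1}$. We subdivide this triangle into
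$$
(p_r,p_{r+1},z_{(r+1)k}),\qquad (p_r,z_j,z_{j+1}),\qquad(z_j,z_{j+1},o),\qquad rk\le j<(r+1)k.
$$
This triangulates $D$. Orient the edges of both rings forward and all other edges inward. Each triangle is then ordered as listed.

Define $\ell(p_r)=r\bmod k$, $\ell(z_j)=j\bmod k$ and $\ell(o)=0$. Let $\bar r\in\{0,\dots,k-1\}$ be the remainder of $r$ modulo $k$, and call $e_r=z_{rk+\bar r}$ an \emph{exit}. We have $p_r\to e_r$ and $\ell(e_r)=\ell(p_r)$. Along the inner ring, consecutive exits are $1$ or $k+1$ steps apart. Hence
$$
h(p_r)=0,\qquad h(z_j)=1+\min\{t\ge0:z_{j+t}\text{ is an exit}\},\qquad h(o)=2
$$
takes values in $\{0,\dots,k+1\}$.

Condition (C1) holds because $N^+(p_r)$ contains $z_{rk},\dots,z_{rk+k-1}$. For (C2), let $h(v)>0$. If some $v_i$ is an exit $e_r$, replace that entry by $p_r$. Otherwise, if some $v_i$ equals $o$, replace that entry by $z_0=e_0$. In both cases we get an adjacent configuration with the same labels and smaller height.

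In the remaining case each entry is a hub or an inner site that is not an exit, and at least one is of the second kind. Move every entry one step forward along its ring. The new configuration is adjacent to $v$. All labels increase by one modulo $k$, so the partition is unchanged. Hubs go to hubs, and the height of every other entry drops by one.
\end{proof}

Fix a $k$-chart. The next definition is the Lov\'asz extension \cite{Lovasz} carried over to the chart. For extensions of this kind on products of ordered sets and on ordered complexes, see \cite{Bach,Hirai}.

\begin{definition}\label{def:sweep}
Write $y\in D$ uniquely as a convex combination $y=\sum_{a=0}^r\lambda_aw_a$ with all $\lambda_a>0$, where $w_0,\dots,w_r$ are the sites of a face in their order and $r\le2$. Cut $[0,1)$ into consecutive half-open intervals of lengths $\lambda_0,\dots,\lambda_r$, and let $y^\theta=w_a$ for $\theta$ in the interval of index $a$. The $r$ cut points are the \emph{breakpoints} of $y$. Set
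$$
\rho(y,z)=\int_0^1[\ell(y^\theta)\ne\ell(z^\theta)]\,d\theta,\qquad h(y)=\int_0^1h(y^\theta)\,d\theta,\qquad\sigma(y)=\max_\tau\,\min\{\tau,1-\tau\},
$$
where $\tau$ ranges over the breakpoints of $y$. A maximum over the empty set is $0$.
\end{definition}

Allowing zero coefficients $\lambda_a$ only adds empty intervals, and does not change $y^\theta$ or $\sigma(y)$. On a closed triangle the cut points $\lambda_0$ and $\lambda_0+\lambda_1$ are affine in $y$. Therefore $\rho$, $h$ and $\sigma$ are continuous and piecewise linear. They depend on the chart only, and not on $G$. For $x\in D^n$ we write $x^\theta=(x_1^\theta,\dots,x_n^\theta)\in W^n$.

\begin{lemma}\label{lem:coarea}
For every $x\in D^n$ we have
$$
TV_Q^\rho(x)=\vol G\int_0^1Q(\ell(x^\theta))\,d\theta\le\vol G\cdot Q_k^*.
$$
\end{lemma}
\begin{proof}
Apply \eqref{eq:Qc} to $c=\ell(x^\theta)$ and integrate over $\theta$.
\end{proof}

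For $\varepsilon>0$, our objective function is
\begin{equation}\label{eq:Feps}
F_\varepsilon(x)=TV_Q^\rho(x)-\varepsilon\sum_{i=1}^n\big(\sigma(x_i)+(n+1)h(x_i)\big),\qquad x\in D^n=[0,1]^{2n}.
\end{equation}
At a configuration $v$ it takes the value
$$
H(v)=\vol G\cdot Q(\ell(v))-\varepsilon(n+1)h(v).
$$
To describe it elsewhere, call a sequence of configurations $v^0,\dots,v^s$ a \emph{chain} if, for every $i$, the sites $v_i^0,\dots,v_i^s$ belong to a common face and are nondecreasing in the order of that face. Two adjacent configurations, suitably ordered, form a chain.

\begin{lemma}\label{lem:chain}
Let $v^0,\dots,v^s$ be a chain and let $J_i=\{j\ge1:v_i^{j-1}\ne v_i^j\}$. For $0=t_0\le t_1\le\dots\le t_{s+1}=1$ let $x(t)=\sum_{j=0}^s(t_{j+1}-t_j)v^j$. Then $|J_i|\le2$, and $x(t)^\theta=v^j$ for $\theta\in[t_j,t_{j+1})$. If the $t_j$ are distinct, then
\begin{equation}\label{eq:chain}
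F_\varepsilon(x(t))=\sum_{j=0}^s(t_{j+1}-t_j)H(v^j)-\varepsilon\sum_{i=1}^n\max_{j\in J_i}\,\min\{t_j,1-t_j\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$. A face has at most three sites, so $|J_i|\le2$. Collecting equal consecutive terms of $\sum_j(t_{j+1}-t_j)v_i^j$ and dropping zero terms gives the expansion of $x_i(t)$ used in Definition \ref{def:sweep}. This proves the formula for $x(t)^\theta$. If the $t_j$ are distinct, the breakpoints of $x_i(t)$ are the $t_j$ with $j\in J_i$. Now \eqref{eq:chain} follows from Lemma \ref{lem:coarea} and the definitions of $h$ and $\sigma$.
\end{proof}

Let $\delta>0$ be any number such that distinct values of $\vol G\cdot Q(c)$, $c\in\Z_k^n$, differ by at least $\delta$. Such a number exists for every graph. For integer weights, and in particular for unweighted graphs, \eqref{eq:Qc} shows that we can take $\delta=1/\vol G$. We can now state the main result.

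\begin{theorem}\label{thm:main}
Let $k\ge2$ and fix a $k$-chart. Its kernel $\rho$ is $k$-exact. Moreover, let $G$ be any graph and let
$$
0<\varepsilon\le\frac{\delta}{(k+1)(n+1)^2}.
$$
Then the following are equivalent for $x\in[0,1]^{2n}$:
\begin{itemize}
\item[(a)] $x$ is a stationary point of $F_\varepsilon$;
\item[(b)] $x$ is a global maximizer of $F_\varepsilon$;
\item[(c)] every $x_i$ is a hub, and $Q(\ell(x))=Q_k^*$.
\end{itemize}
At these points $F_\varepsilon(x)=TV_Q^\rho(x)=\vol G\cdot Q_k^*$. At every other point there is a feasible direction $u$ with $\|u\|_\infty\le2$ and $F_\varepsilon'(x;u)\ge\varepsilon$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:coarea} we have $F_\varepsilon\le TV_Q^\rho\le\vol G\cdot Q_k^*$, with equalities at every point satisfying (c). Hence (c) implies (b), and clearly (b) implies (a).

We next compare the values of $H$. Since $0\le h(v)\le n(k+1)$ for every configuration,
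\begin{equation}\label{eq:gap}
Q(\ell(v'))>Q(\ell(v))\quad\Longrightarrow\quad H(v')-H(v)\ge\delta-\varepsilon n(n+1)(k+1)\ge\varepsilon(n+1).
\end{equation}
If the two modularities are equal, then $H(v')-H(v)$ is an integer multiple of $\varepsilon(n+1)$. So any two distinct values of $H$ differ by at least $\varepsilon(n+1)$.

Suppose now that $x$ does not satisfy (c). We construct a feasible segment starting at $x$, traversed at speed at most $2$ in the norm $\|\cdot\|_\infty$, along which $F_\varepsilon$ grows at rate at least $\varepsilon$.

Let $t_1<\dots<t_s$ be all the distinct breakpoints of $x_1,\dots,x_n$, and put $t_0=0$, $t_{s+1}=1$. Let $v^j$ be the value of $x^\theta$ on $[t_j,t_{j+1})$. These configurations form a chain, and $x=x(t)$. If $t_1,\dots,t_s$ move with constant velocities $\dot t_j\in[-1,1]$, then $x_i(t)$ moves with velocity $\sum_{j\in J_i}\dot t_j(v_i^{j-1}-v_i^j)$, whose norm is at most $2$. There are four cases.

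\smallskip
(i) \emph{$s\ge1$ and $H(v^{j-1})\ne H(v^j)$ for some $j$.} Move $t_j$ alone, at unit speed, so as to lengthen the interval with the larger value of $H$. The first sum in \eqref{eq:chain} grows at rate at least $\varepsilon(n+1)$. The second term changes at rate at most $\varepsilon n$. Hence $F_\varepsilon$ grows at rate at least $\varepsilon$ until $t_j$ meets $t_{j-1}$ or $t_{j+1}$.

\smallskip
(ii) \emph{$s\ge1$ and $H(v^0)=\dots=H(v^s)$.} The first sum in \eqref{eq:chain} does not depend on $t$. Move all breakpoints $t_j\le1/2$ to the left and all the others to the right, at unit speed. Their order is preserved, and each $\min\{t_j,1-t_j\}$ decreases at unit rate. At least one $J_i$ is nonempty. Hence $F_\varepsilon$ grows at rate at least $\varepsilon$ until a breakpoint reaches $0$ or $1$.

\smallskip
In the other two cases $s=0$, so $x$ is a configuration $v$. If $v'$ is adjacent to $v$ and differs from it in $N\le n$ entries, Lemma \ref{lem:chain} gives
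$$
F_\varepsilon((1-t)v+tv')=(1-t)H(v)+tH(v')-\varepsilon N\min\{t,1-t\},\qquad 0\le t\le1.
$$
It is therefore enough to find an adjacent $v'$ with $H(v')\ge H(v)+\varepsilon(n+1)$.

\smallskip
(iii) \emph{$s=0$ and $h(v)>0$.} The configuration given by (C2) has the same modularity and smaller height, as required.

\smallskip
(iv) \emph{$s=0$ and $h(v)=0$.} All entries are hubs. Since (c) fails, there is a labeling $c$ with $Q(c)=Q_k^*>Q(\ell(v))$. By (C1) we can choose $v_i'\in N^+(v_i)$ with $\ell(v_i')=c_i$ for all $i$, and \eqref{eq:gap} applies.

\smallskip
This proves the last assertion of the theorem, and hence that (a) implies (c). Finally, the continuous function $F_\varepsilon$ has a global maximizer, which must satisfy (c). There $TV_Q^\rho$ attains the bound of Lemma \ref{lem:coarea}. As $G$ is arbitrary, $\rho$ is $k$-exact.
\end{proof}

The proof also connects every point to an optimal one by a short monotone path.

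\begin{corollary}\label{cor:path}
In the setting of Theorem \ref{thm:main}, every $x\in[0,1]^{2n}$ is joined to a global maximizer $x^*$ by a polygonal path with at most $2n(k+2)+1$ segments, along which $F_\varepsilon$ is strictly increasing. Moreover,
$$
\|x-x^*\|_\infty\le\frac2\varepsilon\big(\vol G\cdot Q_k^*-F_\varepsilon(x)\big).
$$
\end{corollary}
\begin{proof}
Follow each segment of the previous proof to its end, and repeat. By Lemma \ref{lem:chain}, a segment of type (i) or (ii) reduces the number of distinct breakpoints, which is at most $2n$ at the start. Once there are none, at most $n(k+1)$ segments of type (iii) lead to a configuration of hubs. If this is not optimal, one segment of type (iv) and at most $n(k+1)$ more of type (iii) lead to a point satisfying (c). The speed is at most $2$ and the rate of growth is at least $\varepsilon$ throughout, which gives the inequality.
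\end{proof}

For the chart of Lemma \ref{lem:chart}, a segment of type (i), (ii) or (iii) is found by evaluating $Q$ on at most $2n+1$ labelings. All the computational difficulty lies in the single segment of type (iv).

Apart from Lemma \ref{lem:coarea}, we used only that $Q(c)$ depends on the partition defined by $c$. If the integral in that lemma is taken as the definition of $TV_Q^\rho$, then Theorem \ref{thm:main} and Corollary \ref{cor:path} hold for any real-valued quality function of partitions. This includes modularity with other null models or resolutions, block model profile likelihoods, and the negative of the Infomap description length.

\subsection{Comparison with the scalar total variation}\label{sec:scalar}
For $k=2$ there is a smaller chart, which gives closed formulas. Its sites are the corners of $D$, and its ordered triangles are
$$
\big((1,1),(1,0),(0,0)\big)\qquad\text{and}\qquad\big((1,1),(0,1),(0,0)\big).
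$$
The label of a corner is the sum of its coordinates modulo $2$. The corner $(0,0)$ has height $1$, and the other three are hubs. Condition (C1) is immediate, and (C2) holds because an entry $(0,0)$ can be replaced by $(1,1)$.

For $y=(y_1,y_2)$ we get $y^\theta=([y_1>\theta],[y_2>\theta])$. Thus $\ell(y^\theta)\ne\ell(z^\theta)$ exactly when an odd number of $y_1,y_2,z_1,z_2$ exceed $\theta$. If $u_1\le u_2\le u_3\le u_4$ are these four numbers in order, then
$$
\rho(y,z)=(u_2-u_1)+(u_4-u_3),\qquad h(y)=1-\max\{y_1,y_2\},\qquad\sigma(y)=\max_{a=1,2}\min\{y_a,1-y_a\}.
$$
In particular $\rho((y_1,1),(z_1,1))=|y_1-z_1|$. So $TV_Q$ is the restriction of $TV_Q^\rho$ to the face of the box where all second coordinates equal $1$. Every labeling occurs at a configuration of hubs in this face, and \eqref{eq:CRT} follows from Theorem \ref{thm:main}.

The next proposition determines how much can be lost at a vertex of the box when the second coordinate is not available.

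\begin{proposition}\label{prop:scalar}
If $\one_S$ is a stationary point of $TV_Q$ on $[0,1]^n$, then $Q(S)\ge\max\{0,Q_2^*-1/8\}$. Conversely, let $0<q'<q\le1/4$ with $q-q'<1/8$. Then there is a graph with $Q_2^*=q$ for which $TV_Q$ has a strict local maximizer $\one_S$ with $Q(S)=q'$.
\end{proposition}
\begin{proof}
If $T\subseteq S$ or $T\supseteq S$, then by \eqref{eq:coarea1} the function $TV_Q$ is affine on the segment from $\one_S$ to $\one_T$. Stationarity gives $Q(T)\le Q(S)$, and in particular $Q(S)\ge Q(\emptyset)=0$. Let $R$ be a leading module and let $\nu(T)=\sum_{i\in T}d_i/\vol G$. Since $A\ge0$,
\begin{align*}
Q(S)+Q(R)&=Q(S\cap R)+Q(S\cup R)+\frac2{\vol G}\sum_{i\in S\setminus R,\ j\in R\setminus S}M_{ij}\\
&\le2Q(S)+2\,\nu(S\cap\bar R)\,\nu(\bar S\cap R).
\end{align*}
The set $\bar R$ is also a leading module, so
$$
Q_2^*-Q(S)\le2\min\big\{\nu(S\cap\bar R)\,\nu(\bar S\cap R),\ \nu(S\cap R)\,\nu(\bar S\cap\bar R)\big\}.
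$$
The four values of $\nu$ sum to $1$, so their product is at most $4^{-4}$. Hence the minimum is at most $1/16$.

For the converse take $n=4$ and
$$
A_{12}=A_{34}=\tfrac18-\tfrac q2,\qquad A_{13}=A_{24}=\tfrac18-\tfrac{q'}2,\qquad A_{14}=A_{23}=0,\qquad A_{ii}=\tfrac{q+q'}2.
$$
All degrees are $1/4$, and
$$
Q(\{1,3\})=q,\quad Q(\{1,2\})=q',\quad Q(\{1,4\})=q+q'-\tfrac14\le q',\quad Q(\{i\})=\tfrac{q+q'}2-\tfrac1{16}<q'.
$$
Since $Q(\bar T)=Q(T)$, we get $Q_2^*=q$. Moreover, all proper subsets and supersets of $S=\{1,2\}$ have modularity below $q'$. If $0<\|x-\one_S\|_\infty<1/2$, every level set of $x$ is a subset or a superset of $S$, and it differs from $S$ for a set of $\theta$ of positive measure. By \eqref{eq:coarea1}, $TV_Q(x)<TV_Q(\one_S)$.
\end{proof}

Taking $q=1/8$ and $q'$ small, we see that a strict local maximum of $TV_Q$ can be an arbitrarily small fraction of the optimum.

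\subsection{Comparison with the circle relaxation}\label{sec:circle}
Applied to the weights $M_{ij}$, the model of \cite{ESM} maximizes $\sum_{i<j}M_{ij}\operatorname{dist}(\xi_i,\xi_j)$ over points $\xi_i$ of the circle $\R/2\Z$. It is exact by the hyperplane rounding argument of Goemans and Williamson \cite{GW}. Every non-optimal cut has an ascent direction \cite[Theorem 2 and its proof]{ESM}, and case (iv) above is the analogue of this fact. At other points there may be no ascent direction. For example, let
$$
A=\begin{pmatrix}1&0&2\\0&3&0\\2&0&1\end{pmatrix},\qquad\text{so that}\quad M_{12}=M_{23}=1,\quad M_{13}=-1.
$$
The maximum is $2$, but the objective vanishes on the open set $\xi_1<\xi_2<\xi_3<\xi_1+1$. All points of this set are spurious local maximizers. In \eqref{eq:Feps} the term $\sigma$ removes such flat regions, while (C2) and the term $h$ allow us to work on a box and with any number of communities.

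\subsection{Cost of function evaluation}
For $k\le n$ and the chart of Lemma \ref{lem:chart}, $F_\varepsilon$ can be evaluated with $O(|E|+n\log n)$ arithmetic operations, where $E$ is the edge set of $G$. The triangle containing each $x_i$ is found by binary search. After that, each value of $\rho$, $h$ or $\sigma$ costs $O(1)$, which accounts for the penalty and for $\sum_{i<j}A_{ij}\rho(x_i,x_j)$. The remaining term is
$$
\sum_{i<j}\frac{d_id_j}{\vol G}\,\rho(x_i,x_j)=\frac{\vol G}2-\frac1{2\vol G}\int_0^1\sum_{r\in\Z_k}\Big(\sum_{i:\,\ell(x_i^\theta)=r}d_i\Big)^2d\theta.
$$
To compute it, sort the at most $2n$ breakpoints of the nodes and update two of the inner sums at each of them.

\section{Optimality of the construction}\label{sec:lower}
Exactness alone requires only one variable per node, for every $k$. Indeed, for $y,z\in[0,1]$,
$$
\min\{1,(k-1)|y-z|\}=\int_0^1\big[\lfloor(k-1)y+\theta\rfloor\ne\lfloor(k-1)z+\theta\rfloor\big]\,d\theta.
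$$
This kernel satisfies the bound of Lemma \ref{lem:coarea}, and it realizes every labeling at the points $r/(k-1)$, $0\le r<k$. So it is $k$-exact. We now show that exactness at all stationary points requires more. We begin with some properties shared by all exact kernels.

\begin{lemma}\label{lem:exact}
Any integers $w_{ij}$, $1\le i<j\le n$, are the entries $M_{ij}$, $i<j$, of some graph with integer weights. Consequently, every $k$-exact kernel has maximum $1$ and satisfies
$$
\rho\ge0,\qquad\rho(y,z)\le\rho(y,u)+\rho(u,z),\qquad\rho(y,y)\le1-\frac2{k(k+1)}.
$$
\end{lemma}
\begin{proof}
Extend $w$ to a symmetric matrix, choosing the diagonal so that the rows sum to zero. Take an integer $L>\max_{i,j}|w_{ij}|$ and let $A_{ij}=L-w_{ij}$ for all $i,j$. Then $d_i=Ln$ and $\vol G=Ln^2$, so $M=w$. Hence a $k$-exact kernel satisfies
$$
\max_{x\in D^n}\sum_{i<j}w_{ij}\,\rho(x_i,x_j)=\max_{c\in\Z_k^n}\sum_{i<j}w_{ij}\,[c_i\ne c_j]
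$$
for all integer $w$. With $n=2$ and $w_{12}=\pm1$ we get $\max\rho=1$ and $\min\rho=0$. With $n=3$, $w_{13}=1$ and $w_{12}=w_{23}=-1$ we get the triangle inequality. Finally take $n=k+1$, all $w_{ij}=1$ and all $x_i=y$. Two of the $k+1$ nodes must share a label, so $\binom{k+1}2\rho(y,y)\le\binom{k+1}2-1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, let $\rho$ be a $k$-exact kernel on $D=[0,1]^m$, and let $F$ be as in \eqref{eq:F}.
\begin{itemize}
\item[(a)] If $m=1$, there is a graph with integer weights on which $F$ has a spurious local maximizer for every penalty $\pi$.
\item[(b)] If $m$ is arbitrary and $\rho$, $\pi$ are continuously differentiable, then $F$ has a spurious stationary point on the graph formed by two disjoint edges.
\end{itemize}
\end{theorem}
\begin{proof}
(a) A \emph{ladder} of length $s$ is a sequence $y_1<\dots<y_s$ in $[0,1]$ with $\rho(y_a,y_{a+1})=1$ for all $a<s$. By Lemma \ref{lem:exact} and uniform continuity, the pairs with $\rho(y,z)=1$ have $|y-z|$ bounded away from zero, and at least one such pair exists. So the largest length $s^*$ of a ladder satisfies $2\le s^*<\infty$.

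Let $\Lambda=k(k+1)$. For each $s=2,\dots,s^*$ take a path on $2s$ nodes whose middle edge has weight $1$ and whose other edges have weight $\Lambda$. Its total weight is $\mu_s=1+2\Lambda(s-1)$. Let $w$ be the weights of the disjoint union of these paths, and let $G$ be the graph given by Lemma \ref{lem:exact}. Two labels suffice to cut all edges of a path, so $\vol G\cdot Q_k^*=\sum_s\mu_s$.

Now fix a penalty $\pi$ and let $Z=\{y:\pi(y)=0\}$. The function $F$ is a sum of functions $F_2,\dots,F_{s^*}$ of disjoint sets of variables, where, for $y,z\in[0,1]^s$,
$$
F_s(y,z)=\rho(y_1,z_1)+\Lambda\sum_{a=1}^{s-1}\big(\rho(y_a,y_{a+1})+\rho(z_a,z_{a+1})\big)-\sum_{a=1}^s\big(\pi(y_a)+\pi(z_a)\big).
$$
We have $F_s\le\mu_s$, with equality only if all the values of $\rho$ above are $1$ and all the variables lie in $Z$. It suffices to find one $s$ for which $F_s$ has a local maximizer of value less than $\mu_s$. We can then complete it with global maximizers of the other summands.

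If $Z$ contains no ladder of length $2$, then $F_2<\mu_2$ everywhere, and we take a global maximizer of $F_2$. Otherwise let $\bar y$ be a longest ladder contained in $Z$, and let $s\in\{2,\dots,s^*\}$ be its length. Let $(y,z)$ maximize $F_s$ over the compact set
$$
C=\{(y,z)\in[0,1]^{2s}:\ y_1\le\dots\le y_s,\ \ z_1\le\dots\le z_s\}.
$$
Then $F_s(y,z)\ge F_s(\bar y,\bar y)\ge\mu_s-1$. On the other hand, at a point of $C$ where one of the order constraints is an equality, Lemma \ref{lem:exact} gives
$$
F_s\le\mu_s-\frac{2\Lambda}{k(k+1)}=\mu_s-2.
$$
So all order constraints are strict at $(y,z)$, which is therefore a local maximizer of $F_s$ on the whole box.

Suppose that $F_s(y,z)=\mu_s$. Then $y$ and $z$ are ladders in $Z$, and $\rho(y_1,z_1)=1$. In particular $y_1\ne z_1$, say $y_1<z_1$. But then $y_1<z_1<\dots<z_s$ is a ladder of length $s+1$ in $Z$, a contradiction. Hence $F_s(y,z)<\mu_s$.

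\smallskip
(b) Let the edges be $\{1,2\}$ and $\{3,4\}$, with unit weights. Then $M_{12}=M_{34}=-3/4$, the other four entries $M_{ij}$ with $i<j$ equal $1/4$, and $\vol G\cdot Q_k^*=1$. Let $x$ be a global maximizer of $F$. If $F(x)<1$, then $x$ is already a spurious stationary point.

Otherwise $0\le\rho\le1$ forces $\rho(x_1,x_2)=0$ and $\pi(x_1)=0$. Put $y=x_1$. The triangle inequality gives $\rho(y,y)\le2\rho(y,x_2)=0$, so $F(y,y,y,y)=0$. If one entry of $(y,y,y,y)$ is replaced by any $z\in D$, the value of $F$ becomes
$$
-\tfrac14\rho(z,y)-\pi(z)\le0.
$$
Thus the derivative of $F$ at $(y,y,y,y)$ is nonpositive in every feasible direction that moves a single node. Every feasible direction is a sum of four such directions, and the derivative is linear in the direction. So $(y,y,y,y)$ is stationary, with value $0<1$.
\end{proof}

The penalty in Theorem \ref{thm:lower} may depend on the graph, as it does in Theorem \ref{thm:main}. Together the two theorems give the following.

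\begin{corollary}
For every $k\ge2$, the least $m$ for which some $k$-exact kernel on $[0,1]^m$ admits, on every graph, a penalty with no spurious local maximizers is $m=2$.
\end{corollary}

\section{Conclusions}\label{sec:concl}
We have extended the exactness theorem of \cite{CRT} from global maximizers to all stationary points, for any number of communities, at the price of one more variable per node and an arbitrarily small penalty. Among pairwise relaxations, both the second variable and the lack of smoothness are unavoidable.

The result concerns directional stationarity. We make no claim about weaker notions, such as Clarke stationarity, or about the limit points of a particular solver. It would be interesting to test whether heuristic searches for directions of type (iv) improve on existing total variation methods in practice. Our lower bounds use exactness on weighted graphs with loops, and we have not determined whether they persist when only simple unweighted graphs are considered.

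\end{document}
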